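# EXACT LAW OF THE OPTIMUM RELAXED SCHEDULE ON UNRELATED PROCESSORS WITH EXPONENTIAL PROCESSING TIMES

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear programming relaxation of scheduling $n$ tasks on $m$ unrelated processors with minimum length is studied for independent exponential processing times whose rates depend only on the processor. For all $n$ and $m$ we determine the joint law of the optimum length $y$, the point of the simplex that defines the optimum partition, and the numbers of task-fractions on the processors. For rate one, if $n\to\infty$ and $n/m$ is bounded away from zero, then $my$ is asymptotically normal around a function $\psi(n/m)$. This function and the variance are given explicitly by Bessel functions. When $n/m\to c\in(0,\infty)$, the limit $\psi(c)$ holds for all i.i.d. times with distribution function $t+o(t)$ at zero. Two further applications concern exponential times of rate one. If $n/(m\log^2n)\to\infty$, the nonpreemptive optimum is $(n+m/2+\sqrt n\,Z+o_P(m))/m^2$ with $Z$ asymptotically standard normal. If $m=O(n)$, a direct search from the center of the simplex reaches the relaxed optimum after $O_P(\sqrt{mn\log n}+m\log^3n)$ exchanges.

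## 1. Introduction

Tasks $T_1,\dots,T_n$ are to be distributed over processors $P_1,\dots,P_m$. Running $T_i$ on $P_j$ takes time $\mu_{ij}>0$, and no relation among these times is assumed. A nonpreemptive schedule gives each task to one processor, and its length is the largest load. Let $C^*$ be the least possible length. If tasks may be cut into fractions, the problem becomes a linear program with optimum $y\le C^*$.

Computing $C^*$ is NP-hard. The approximation algorithms of Potts [15] and of Lenstra, Shmoys and Tardos [8] round a relaxed solution. Numata [12] described this solution geometrically. Tasks are points of a simplex, one further point, the apex, cuts the simplex into $m$ cones, and the optimum is reached when the cones carry equal loads. He also sketched a direct search for the apex, starting from the center, and expected it to be fast.

These results hold for every matrix, so they do not say how large the optimum typically is or where the apex lies. For random times, Piersma and Romeijn [14] proved that $C^*$ grows like a constant times $n$ and analyzed the deviation. Dyer and Frieze [5] studied the related generalized assignment problem. Both works keep $m$ fixed. When $m$ is proportional to $n$, the loads no longer average out. For unit tasks that can each use two processors, Anantharam and Salez [2] characterized the limit by a distributional fixed-point equation.

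The model for an explicit answer is the random assignment problem. It has the limit $\zeta(2)$ (Aldous [1]), an exact mean (Linusson and Wästlund [9]; Nair, Prabhakar and Sharma [11]), and recent results on its distribution (Wästlund [17]; Mordant [10]). There the random data are in the objective, whereas in scheduling they form the constraint matrix. To our knowledge, neither an exact law for general $n,m$ nor the limit constant for proportional $n,m$ was known for unrelated processors.

In this paper we obtain both. For exponential times, the optimum is represented by $m$ pairs of random variables that are independent apart from one common parameter and one linear constraint (Theorem 1). For rate one and $m=O(n)$, this yields the limit constant and a central limit theorem (Theorem 2). For example, with $n=m$ and times exponential of rate one or uniform on $(0,1)$, the quantity $my$ tends in probability to $\psi(1)\approx1.46$.

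Conditioning on the optimum basis is an idea of Karp [7] and of Dyer, Frieze and McDiarmid [6]. Laws of trees of dual potentials also appear in recent work on the assignment problem [10,18]. The new step is Lemma 3, which sums over all bases of the scheduling problem in closed form.

Section 2 recalls the structure of the relaxed optimum. Section 3 states the two main theorems, and section 4 proves them. Section 5 applies them to other distributions, to $C^*$, and to the direct search.

## 2. Preliminaries

A fractional schedule is a matrix $x\ge0$ with $\sum_jx_{ij}=1$ for all $i$. Its loads are $L_j=\sum_i\mu_{ij}x_{ij}$, and
$$y=\min_x\max_jL_j .$$
Given prices $\xi_j>0$ with $\sum_j\xi_j=1$, put $\eta_i=\min_j\xi_j\mu_{ij}$. A pair $(i,j)$ is *tight* if $\xi_j\mu_{ij}=\eta_i$. A schedule is *simple* for $\xi$ if it uses only tight pairs, and *even* if all its loads are equal. The apex of [12] is the point of the simplex proportional to $(1/\xi_1,\dots,1/\xi_m)$.

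Every schedule satisfies
$$\max_jL_j\ \ge\ \sum_j\xi_jL_j\ \ge\ \sum_i\eta_i ,\tag{2.1}$$
with equality throughout if it is simple and even. Numata [12, Theorems 1 and 2, and (4.5)] proved that some positive price vector admits a simple and even schedule, and that such a schedule is optimum.

We regard pairs $(i,j)$ as edges of the complete bipartite graph on tasks and processors. For a vertex set $X$, let $\eta(X)$ and $\xi(X)$ be the sums over its tasks and its processors. For an edge set $F$, let $\mu_F$ be the list of times on $F$. Put $N=n+m-1$.

**Lemma 1.** *For almost every matrix there is exactly one pair $(\xi,x)$ with $x$ even and simple for $\xi$. The support of $x$ is a spanning tree $F$, and it equals the set of tight pairs.*

*Proof.* A cycle of tight pairs forces an alternating product of entries to equal one, which is a null event. So the tight pairs form a forest.

Each component $X$ of the support contains an edge and satisfies $\eta(X)/\xi(X)=y$. This ratio depends only on the entries on the edges of $X$, and it is homogeneous of degree one in them. Equality of the ratios of two components is therefore a null event. Hence the support is a spanning tree, and no other pair is tight.

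By (2.1), every optimum schedule is supported on this tree. So a second pair has the same tree. The tree determines $\xi$ and $\eta$, and then $x$ by successive removal of leaves. □

From now on $\xi,\eta,x,F$ refer to this optimum. Let $d_j$ be the degree of $P_j$ in $F$, that is, its number of task-fractions. Then $\sum_jd_j=N$.

We write "w.h.p." for "with probability tending to one", and $O_P,o_P$ for orders in probability. Also $\ell=\log n$.

## 3. Definitions and Theorems

For $\lambda>0$, an integer $d\ge1$ and a real $s>0$, define
$$p_\lambda(d,s)=\frac{\lambda^{d-1}e^{-s-\lambda/s}}{d!\,(d-1)!},\qquad q_\lambda(d,s)=\frac{\lambda(d+s)}{s^2}\,p_\lambda(d,s).$$
Let $I_0,I_1,K_0,K_1$ denote the modified Bessel functions at the argument $2\sqrt\lambda$, and put
$$\sigma(\lambda)=2\lambda(I_0K_0+I_1K_1),\qquad \kappa(\lambda)=\sigma(\lambda)+2\sqrt\lambda\,I_0K_1 .$$
The Appendix shows that $q_\lambda$ is a probability density under which $d$ and $s$ have means $\kappa$ and $\sigma$. It also shows that $\kappa$ increases from $1$ to $\infty$. For $c>0$, let $\lambda$ solve $\kappa(\lambda)=1+c$, and define
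$$\psi(c)=\frac\lambda\sigma=\frac1{2(I_0K_0+I_1K_1)},\qquad V(c)=\frac{4\lambda+\kappa+2\sigma-(\kappa+\sigma)^2}{\sigma^2}.$$

**Theorem 1.** *Let $n,m\ge1$, and let the $\mu_{ij}$ be independent and exponential with rates $v_j>0$. Then*
$$v_k\,p_{v_k\lambda}(d_k,s_k)\prod_{j\ne k}q_{v_j\lambda}(d_j,s_j)\tag{3.1}$$
*is a probability density on the set of all $(k,\lambda,d,s)$ with $k\in\{1,\dots,m\}$, $\lambda>0$, $s\in(0,\infty)^m$, and positive integers $d_j$ of sum $N$. Under this density,*
$$\Bigl(\frac{\lambda}{s_1+\dots+s_m},\ \frac{s}{s_1+\dots+s_m},\ d\Bigr)$$
*has the same law as the triple $(y,\xi,d)$ of the optimum relaxed solution.*

**Theorem 2.** *Let the $\mu_{ij}$ be independent and exponential with rate one. Let $n\to\infty$, and let $m=m(n)$ be such that $c=n/m$ is bounded away from zero. Then*
$$\sqrt{\frac m{V(c)}}\ \Bigl(\frac{m\,y}{\psi(c)}-1\Bigr)\tag{3.2}$$
*converges in law to the standard normal distribution. In particular $my/\psi(c)\to1$ in probability. As $c\to\infty$, $\psi(c)=c+\frac12+O(1/c)$ and $V(c)\sim1/c$.*

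Theorem 1 describes the optimum length and the apex together, at every finite size. Theorem 2 covers the whole range from fixed $m$ to $m$ proportional to $n$.

## 4. Proofs

### 4.1 Proof of Theorem 1

Define the *flow* on the optimum tree by $f_{ij}=\eta_ix_{ij}$. It satisfies
$$\sum_jf_{ij}=\eta_i,\qquad\sum_if_{ij}=y\xi_j,\qquad\sum_{i,j}f_{ij}=y.\tag{4.1}$$
Conversely, any positive vector $f$ on a spanning tree defines $\eta,\xi,y$ by (4.1). Write $H=\sum_jv_j/\xi_j$ and $d\xi=d\xi_1\cdots d\xi_{m-1}$.

**Lemma 2.** *The probability that the optimum has tree $F$ and flow in $df$ is*
$$y^{1-m}e^{-yH}\prod_i\eta_i^{\deg(i)-1}\prod_jv_j^{d_j}\xi_j^{-d_j-1}\,df,\qquad f\in(0,\infty)^F,\tag{4.2}$$
*where $\deg(i)$ is the degree of $T_i$ in $F$. Given $F$ and $\mu_F$, the differences $\mu_{ij}-\eta_i/\xi_j$ for $(i,j)\notin F$ are independent and exponential with rates $v_j$.*

*Proof.* Outside a null set, the optimum has tree $F$ and flow $f$ exactly when $\mu_{ij}=\eta_i/\xi_j$ on $F$ and $\mu_{ij}>\eta_i/\xi_j$ elsewhere. The map $f\mapsto\mu_F$ is injective, since $\mu_F$ determines $\xi,\eta$ and hence $f$. The second assertion now follows from lack of memory.

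The densities of the entries on $F$, multiplied by the probabilities of the other inequalities, give
$$\prod_jv_j^{d_j}\cdot\exp\Bigl(-\sum_{i,j}v_j\eta_i/\xi_j\Bigr)=e^{-yH}\prod_jv_j^{d_j}.$$

It remains to find the Jacobian. The incidence matrix of a tree with one vertex deleted has determinant $\pm1$. Applied to the linear map $f\mapsto(\eta_1,\dots,\eta_n,y\xi_1,\dots,y\xi_{m-1})$, this gives $df=y^{m-1}d\eta\,d\xi$. Applied to $\log\mu_{ij}=\log(\eta_i/\xi_m)-\log(\xi_j/\xi_m)$, it gives
$$\prod_{(i,j)\in F}\frac{d\mu_{ij}}{\mu_{ij}}=\frac{d\eta}{\prod_i\eta_i}\,\frac{d\xi}{\prod_{j=1}^m\xi_j}.$$
Since $\prod_F\mu_{ij}=\prod_i\eta_i^{\deg(i)}\prod_j\xi_j^{-d_j}$, we obtain (4.2). □

We next sum (4.2) over all trees with given $d_1,\dots,d_m$. Give $P_j$ a set of $d_j$ numbered *slots*. A partition of the $N$ slots into $n$ blocks defines a bipartite multigraph, in which each slot joins its block to its processor. Call the partition *connected* if this multigraph is connected. Having $n+m$ vertices and $N$ edges, it is then a tree.

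**Lemma 3.** *Give each slot $a$ a weight $f_a$, so that the weights at $P_j$ have sum $y\xi_j$. Let $f(B)$ be the weight of a block $B$. Then*
$$\sum_{\pi\ \mathrm{connected}}\ \prod_{B\in\pi}f(B)^{|B|-1}=\frac{y^{m-1}}{n!}\sum_{k=1}^m\xi_k^2\int_0^\infty t^ne^{-t}\prod_{j\ne k}(d_j+t\xi_j)\,dt .\tag{4.3}$$

*Proof.* By Cayley's formula, $f(B)^{|B|-1}$ is a sum over the rooted trees on $B$, with arcs directed toward the root. The term of a tree is the product, over its arcs, of the weight of the head.

The left side of (4.3) is thus a sum over certain sets of $N-n=m-1$ arcs between slots, with distinct tails. The partition is connected exactly when these arcs project to a spanning tree on the $m$ processors. Conversely, take any $m-1$ arcs with distinct tails that project to a spanning tree. They form a forest on the slots with $n$ components. Each component has exactly one slot that is not a tail, so it is directed toward that slot.

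We may therefore choose first a tree on the processors, then an orientation of each edge, then distinct tail slots, and finally arbitrary head slots. If $P_j$ has out-degree $o$, its tails can be chosen in $d_j(d_j-1)\cdots(d_j-o+1)$ ways. Summing over the head of an arc that enters $P_j$ gives $y\xi_j$. Hence the left side equals
$$y^{m-1}\,\tau\Bigl(\frac\partial{\partial w_1},\dots,\frac\partial{\partial w_m}\Bigr)\prod_jw_j^{d_j}\,\Big|_{w=(1,\dots,1)},\tag{4.4}$$
where
$$\tau(z)=\sum_{\text{trees on }\{1,\dots,m\}}\ \prod_{\text{edges }\{j,k\}}(z_j\xi_k+z_k\xi_j).$$

Put $Z=\sum_jz_j$, $D_j=z_j+\xi_jZ$ and $D=\operatorname{diag}(D_j)$. The Laplacian of these edge weights is $\Lambda=D-z\xi^{\mathsf T}-\xi z^{\mathsf T}$. It is singular, and all its cofactors equal $\tau$ by the matrix-tree theorem. As $\sum_j\xi_j=1$, it follows that $\det(\Lambda+z\xi^{\mathsf T})=Z\tau$. The same determinant is
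$$\det(D-\xi z^{\mathsf T})=\Bigl(1-\sum_k\frac{\xi_kz_k}{D_k}\Bigr)\prod_jD_j=Z\sum_k\xi_k^2\prod_{j\ne k}D_j .$$
Therefore
$$\tau(z)=\sum_k\xi_k^2\prod_{j\ne k}(z_j+\xi_jZ).$$

Expand this into terms $Z^l\prod_{j\in J}z_j$ with $l+|J|=m-1$. In (4.4), the derivatives indexed by $J$ produce the factor $\prod_{j\in J}d_j$ and leave a monomial of degree $n+l$. The operator $(\sum_j\partial/\partial w_j)^l$, evaluated at $(1,\dots,1)$, then produces
$$\frac{(n+l)!}{n!}=\frac1{n!}\int_0^\infty t^{n+l}e^{-t}dt .$$
Collecting the terms gives (4.3). □

Now fix $d$. The edges at the processors of a tree can be numbered in $\prod_jd_j!$ ways. A tree so numbered is the same object as a connected partition whose blocks are labelled by the tasks, and there are $n!$ labellings. The block $B$ labelled $T_i$ has $f(B)=\eta_i$ and $|B|=\deg(i)$.

Summing over trees therefore replaces $\prod_i\eta_i^{\deg(i)-1}$ in (4.2) by $n!/\prod_jd_j!$ times (4.3). The result depends on $f$ only through $y$ and $\xi$. Integrating out the other coordinates turns $df$ into
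$$\prod_j\frac{(y\xi_j)^{d_j-1}}{(d_j-1)!}\cdot y^{m-1}\,dy\,d\xi .$$
Thus $(y,\xi,d)$ has the density
$$\sum_k\int_0^\infty y^{N-1}t^ne^{-t-yH}\prod_j\frac{v_j^{d_j}}{d_j!\,(d_j-1)!}\prod_{j\ne k}\frac{d_j+t\xi_j}{\xi_j^2}\ dt .$$

The integrand is nonnegative, so it is a joint probability density of $(k,t,y,\xi,d)$. Substitute $s=t\xi$ and $\lambda=ty$. Then $d\lambda\,ds=t^m\,dt\,dy\,d\xi$, and
$$y^{N-1}t^n\prod_{j\ne k}\xi_j^{-2}=t^m\lambda^{N-1}\prod_{j\ne k}s_j^{-2},\qquad t+yH=\sum_j\Bigl(s_j+\frac{v_j\lambda}{s_j}\Bigr).$$
Since $\lambda^N=\prod_j\lambda^{d_j}$, the density becomes (3.1). □

### 4.2 Proof of Theorem 2

Write $h=\sqrt\lambda$. We use three properties of a single pair $(d,s)$, which are proved in the Appendix. Constants may depend on a positive lower bound for $\lambda$, or for $c$.

**[P1]** *The density $q_\lambda$ has mass $1$, and $p_\lambda$ has mass $\kappa'(\lambda)>0$. Under $q_\lambda$, the means of $d$ and $s$ are $\kappa$ and $\sigma$, and $\operatorname{Var}(d+s)=\sigma^2V(\kappa-1)$. Moreover $(\log(\lambda/\sigma))'=\kappa'/\sigma$ and $\kappa(0+)=1$. As $h\to\infty$, $\sigma=h+O(1/h)$ and $\kappa=h+\frac12+O(1/h)$.*

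**[P2]** *Under either $q_\lambda$ or $p_\lambda/\kappa'$, the pair $(d-h,s-h)/\sqrt h$ converges as $h\to\infty$, with all moments, to two independent centered normal variables of variance $\frac12$. For $\lambda$ bounded away from zero there is $\gamma>0$ such that $|Ee^{i\theta d+i\omega s}|\le e^{-\gamma h\theta^2}$ for $|\theta|\le\pi$ and all real $\omega$.*

**[P3]** *Under either law, for $\lambda$ bounded away from zero, $\Pr(s+\lambda/s-2h>t\mid d)\le Ce^{-t/2}$.*

The assertions on $\psi$ and $V$ as $c\to\infty$ follow at once from P1 and P2.

Let $\lambda_0=h_0^2$ solve $\kappa(\lambda_0)=1+c$. Put $\sigma_0=\sigma(\lambda_0)$ and $b=\sqrt{mh_0}$. Both $h_0$ and $\sigma_0$ are of the order of $c$, so $b$ is of the order of $\sqrt n$. By passing to subsequences we may assume that $h_0$ has a limit in $(0,\infty]$, and that $m$ is constant or tends to infinity.

The covariance matrix of $(d,s)$ under $q_{\lambda_0}$, divided by $h_0$, then has a limit $\Sigma$. This limit is nonsingular. For $h_0\to\infty$ this follows from P2. Otherwise it holds because $d$ is nonconstant and $s$ has a density given $d$.

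We use the variables of Theorem 1, where by symmetry we may take $k=1$. Let $E_\lambda$ refer to $m$ independent pairs, the first with density $p_\lambda/\kappa'$ and the others with density $q_\lambda$. Then every bounded function $\phi$ satisfies
$$E\,\phi(\lambda,d,s)=\int_0^\infty E_\lambda\bigl[\phi\,;\ \textstyle\sum_jd_j=N\bigr]\,m\kappa'(\lambda)\,d\lambda .\tag{4.5}$$
Define
$$U=\frac{\sum_jd_j-m\kappa(\lambda)}b,\qquad W=\frac{\sum_js_j-m\sigma(\lambda)}b .$$
On the event $\sum_jd_j=N$, the variable $U$ equals $u=(N-m\kappa(\lambda))/b$. This is a decreasing function of $\lambda$ with range $(-\infty,(n-1)/b)$. Its inverse $\lambda(u)$ satisfies
$$\kappa(\lambda(u))-\kappa(\lambda_0)=-\frac{1+ub}m .\tag{4.6}$$
For bounded $u$ the right side is $o(c)$, so $\lambda(u)/\lambda_0\to1$ uniformly.

For fixed $u$, the law of $(U,W)$ under $E_{\lambda(u)}$ tends to that of a centered normal vector $(U_\infty,W_\infty)$ with covariance $\Sigma$. If $m\to\infty$, this is Lyapunov's theorem: the normalized third moments are bounded, and the first pair is negligible. If $m$ is constant, then $h_0\to\infty$ and P2 applies directly.

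Let $g$ be continuous with compact support. In (4.5), change the variable to $u$ and write the indicator as a Fourier integral:
$$E\bigl[g(U)e^{i\omega W}\bigr]=\int\frac{g(u)}{2\pi}\int_{-\pi b}^{\pi b}e^{-i\theta u}\,E_{\lambda(u)}\bigl[e^{i\theta U+i\omega W}\bigr]\,d\theta\,du .$$
By P2, the inner expectation has modulus at most $e^{-\gamma\theta^2/2}$ for large $n$. Dominated convergence and Fourier inversion give the limit $E[g(U_\infty)e^{i\omega W_\infty}]$. The case $\omega=0$ shows that $U$ is tight. Hence $(U,W)$ converges in law to $(U_\infty,W_\infty)$ under (3.1) as well, and $\lambda/\lambda_0\to1$ in probability.

By Theorem 1, $my=\lambda/(\sigma(\lambda)+bW/m)$. Using P1 and (4.6),
$$\log\frac{my}{\psi(c)}=\int_{\lambda_0}^{\lambda}\frac{\kappa'}\sigma-\log\Bigl(1+\frac{bW}{m\sigma(\lambda)}\Bigr)=-\frac b{m\sigma_0}\bigl(U+W+o_P(1)\bigr).$$
Here $b/(m\sigma_0)\to0$, and $\operatorname{Var}(U_\infty+W_\infty)=\lim\sigma_0^2V(c)/h_0$. Since $b^2=mh_0$, the expression (3.2) is asymptotically standard normal. □

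### 4.3 Position of the apex

**Lemma 4.** *Under the assumptions of Theorem 2 there is a constant $C$ such that w.h.p.*
$$\frac{\max_j\xi_j}{\min_j\xi_j}\le\rho:=1+C\Bigl(\sqrt{\ell/c}+(\ell/c)^2\Bigr)\qquad\text{and}\qquad\max_i\min_j\mu_{ij}\le\frac{2\ell}m .$$

*Proof.* We have seen that $h/h_0\to1$ in probability. Condition on $(k,\lambda,d)$ in (3.1), and apply P3 with $t=4\ell$. As $m=O(n)$, w.h.p. every $j$ satisfies $s_j/h+h/s_j-2\le\epsilon$, where $\epsilon=4\ell/h$. Both $s_j/h$ and $h/s_j$ are then at most $1+\sqrt\epsilon+\epsilon$. This gives the first bound.

Each $\min_j\mu_{ij}$ is exponential with rate $m$, so the second bound fails with probability at most $1/n$. □

## 5. Application of Theorems

### 5.1 Other distributions

**Theorem 3.** *Let the processing times be positive and i.i.d., with distribution function $G(t)=t+o(t)$ as $t\downarrow0$. If $n\to\infty$ and $n/m\to c_*\in(0,\infty)$, then $my\to\psi(c_*)$ in probability. If moreover $G(t)=t+O(t^2)$, then (3.2), with $c=n/m$, is asymptotically standard normal.*

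*Proof.* Realize the times as $g(\mu_{ij})$, where the $\mu_{ij}$ are exponential with rate one and $g(t)=G^{-1}(1-e^{-t})$. The function $g$ is nondecreasing, and $g(t)/t\to1$ as $t\downarrow0$. Let $y,\xi,\eta,x$ refer to the exponential matrix, and let $\tilde y$ be the optimum for the transformed one.

Put $\delta=\ell^4/m$ and $\epsilon=\sup_{0<t\le\delta}|g(t)/t-1|$. By Lemma 4, w.h.p.
$$\eta_i/\xi_j\le\rho\min_k\mu_{ik}\le\delta\qquad\text{for all }i,j.$$
Then $x$ uses only entries at most $\delta$, so $\tilde y\le(1+\epsilon)y$. Also
$$\xi_jg(\mu_{ij})\ge\xi_jg(\eta_i/\xi_j)\ge(1-\epsilon)\eta_i,$$
so $\tilde y\ge(1-\epsilon)y$ by (2.1).

Under the first assumption $\epsilon\to0$. Under the second, $\epsilon=O(\delta)=o(m^{-1/2})$. Theorem 2 completes the proof. □

### 5.2 The nonpreemptive optimum

**Theorem 4.** *Let the times be independent and exponential with rate one, and let $n\to\infty$ with $n/(m\log^2n)\to\infty$. Then w.h.p. $C^*\le y+O(\log n/\sqrt{mn})$. A schedule of this length is obtained from the relaxed optimum by $O(\log n)$ network flow computations. Consequently*
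$$m^2C^*=n+\frac m2+\sqrt n\,Z+O_P\Bigl(\frac{m^{3/2}\log n}{\sqrt n}\Bigr),\tag{5.1}$$
*where $Z$ converges in law to the standard normal distribution.*

The last term is $o_P(m)$. If $m=o((n/\log n)^{2/3})$, it is also $o_P(\sqrt n)$, and then $C^*$ itself obeys a central limit theorem.

We need a known rounding lemma (see [16], and [4] for the two-sided form).

**Lemma 5.** *Let tasks of weights $w_i\in(0,w]$ be assigned fractionally. There is an integral assignment within the same support that changes the total weight on each processor by at most $w$.*

*Proof.* Order the tasks at each processor by nonincreasing weight. Require the number taken from each initial segment to lie between the floor and the ceiling of its fractional value. Together with the assignment constraints, this is a feasible network flow problem with integer bounds. Take an integral solution and sum by parts. □

*Proof of Theorem 4.* We may assume $m\ge2$. Put
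$$\zeta_j=m\xi_j,\qquad w_i=m^2\eta_i,\qquad r_{ij}=m\zeta_j\mu_{ij}-w_i\ge0 .$$
Call $w_i$ the weight of $T_i$. For any schedule $x'$ with loads $L'_j$,
$$m\zeta_j(L'_j-y)=\Delta_j+\sum_ir_{ij}x'_{ij},\qquad\text{where }\Delta_j=\sum_iw_i(x'_{ij}-x_{ij}).\tag{5.2}$$
Note that $\sum_j\Delta_j=0$. We construct an integral $x'$ for which both terms on the right are $O(\ell/\sqrt c)$.

*Preparation.* By Lemma 4, w.h.p. all $\zeta_j$ lie in $[0.95,1.05]$ and all $w_i$ are at most $3\ell$. Let $\beta$ run through those of $1,\frac12,\frac14,\dots$ that are at least $\ell/\sqrt c$.

Suppose that $m\mu_{ij}\in[0.6\beta,0.9\beta]$ and $m\mu_{ik}>1$ for all $k\ne j$. With prices as above, $T_i$ is then a leaf of $F$ at $P_j$, with weight in $(\beta/2,\beta]$. The supposition has probability at least $0.3\beta/(em)>0.11\beta/m$, independently over $i$. Since $c\beta\ge\ell^2$, Chernoff's bound shows that w.h.p., for every $\beta$, every processor has at least $M=\lceil c\beta/10\rceil$ leaves with weight in $(\beta/2,\beta]$.

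These conclusions about prices, weights and leaves depend only on $(F,\mu_F)$. Condition on a value for which they hold, and select the first $M$ such leaves for each $\beta$ and each processor. By Lemma 2, the variables $r_{ik}/\zeta_k$ off $F$ are independent and exponential with mean $m$.

*A network for each $\beta$.* For a selected task $T_i$ at $P_j$, let its destination be the index $k\ne j$ that minimizes $r_{ik}/\zeta_k$. The destination is uniform and independent of the minimum. The minimum is exponential with rate at least $\frac12$.

At each processor keep the $D=\lceil64\ell\rceil$ selected tasks with the smallest minima, noting that $D/M\to0$. Draw an arc for each kept task from its processor to its destination. Chernoff's bounds give the following three facts.

1. All arcs leaving a given processor have $r_{ik}\le9D/M$, except with probability $e^{-D/4}$. Indeed, each of the $M$ minima is at most $8D/M$ with probability at least $2D/M$.
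2. A given in-degree is at most $2D$, except with probability $e^{-D/3}$.
3. Let $S$ be a set of processors and $a=\min(|S|,m-|S|)$. The expected number of arcs leaving $S$ is at least $Da/2$. Their number is at least $Da/4$, except with probability $e^{-Da/16}$.

There are at most $2m^a$ sets with a given $a$, and $O(\ell)$ values of $\beta$. So w.h.p. all these statements hold together.

*Rounding.* First round $x$ by Lemma 5. The leaves stay where they are, only pairs with $r_{ij}=0$ are used, and $|\Delta_j|\le3\ell$.

Next treat the values of $\beta$ in decreasing order. Assume that $|\Delta_j|\le8\ell\beta$ for all $j$ at the start of stage $\beta$, as is true for $\beta=1$. Give each arc capacity $\beta/2$. The capacity leaving $S$ is at least
$$Da\beta/8\ \ge\ 8\ell\beta a\ \ge\ \sum_{j\in S}\Delta_j .$$
By the max-flow min-cut theorem, some flow cancels all the $\Delta_j$. If the arc of $T_i$ carries the amount $\varphi$, move the fraction $\varphi/w_i$ of $T_i$ to its destination. Round these tasks by Lemma 5. Now $|\Delta_j|\le\beta$, which suffices for the next stage. Different stages use different tasks.

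At the end $|\Delta_j|\le2\ell/\sqrt c$. Stage $\beta$ adds at most $18D^2/M=O(\ell^2/(c\beta))$ to the last sum in (5.2). The total over all stages is $O(\ell/\sqrt c)$. Hence $L'_j-y\le O(\ell/\sqrt{mn})$ for every $j$.

Finally, Theorem 2 gives $m^2y=n+m/2+O(m^2/n)+\sqrt n\,Z$ with $Z$ asymptotically standard normal. This proves (5.1). □

### 5.3 Direct search for the apex

The search sketched in [12, section 5] starts at the center and shrinks the cone of a most loaded processor. We make it precise as a parametric dual simplex method, in which processors linked by shared tasks move together. In this subsection prices are not normalized.

A *state* is a spanning forest $F$ with one root processor in each component. It determines $\xi$ and $\eta$ by the conditions $\xi_j=1$ at the roots and $\eta_i=\xi_j\mu_{ij}$ on $F$. It is *admissible* if $\xi_j\ge1$ and $\xi_j\mu_{ij}\ge\eta_i$ for all $i,j$.

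For a level $z$ there is a unique matrix $x$ supported on $F$ that has row sums one and gives load $z$ to every non-root processor. Let $X_w$ be the subtree formed by a vertex $w$ and its descendants. If $w$ is a task, the flow $\eta_ix_{ij}$ on the edge to its parent is $\eta(X_w)-z\xi(X_w)$. If $w$ is a processor, then $z\xi(X_w)-\eta(X_w)$ is the flow on the edge to its parent or, for a root, its idle time. So $x$ is a schedule of length at most $z$ exactly when
$$z^-:=\max_{\text{processors }w}\frac{\eta(X_w)}{\xi(X_w)}\ \le\ z\ \le\ z^+:=\min_{\text{tasks }w}\frac{\eta(X_w)}{\xi(X_w)} .$$
The search is as follows.

- **Step 0.** Make every processor a root, and attach each task to its fastest processor.
- **Step 1.** Let $w$ be a processor attaining $z^-$, and let $X=X_w$. If $X$ contains all vertices, stop.
- **Step 2 (an exchange).** Detach $X$ from the parent of $w$, if there is one. Multiply $\xi$ and $\eta$ on $X$ by a growing common factor, until a pair $(i,k)$ with $T_i\in X$ and $P_k\notin X$ becomes tight. Hang $X$ from $P_k$ by this edge, so that $X$ contains no root. Return to Step 1.

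An exchange preserves admissibility. The old schedule at level $z^-$ is also the schedule of the new state at that level, and the new $z^+$ equals the old $z^-$. Almost surely the sum $\Phi=\sum_j\xi_j$ increases strictly, so the search stops. The final schedule at level $z^-$ is simple and even, hence optimum.

**Theorem 5.** *Under the assumptions of Theorem 2, the number of exchanges is $O_P(\sqrt{mn\log n}+m\log^3n)$.*

*Proof.* We first show that, almost surely, the visited states are exactly the admissible states with $z^-<z^+$.

A visited state has $z^-\le z^+$. Two different subtrees are nested or disjoint, so they have the same finite positive ratio with probability zero. Thus the inequality is strict.

Conversely, take an admissible state and a level $z$ with $z^-<z<z^+$. Every schedule of length at most $z$ satisfies
$$\sum_jL_j=\sum_j\xi_jL_j-\sum_j(\xi_j-1)L_j\ \ge\ \sum_i\eta_i-z\sum_j(\xi_j-1).$$
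Almost surely only the pairs of $F$ are tight and only the roots have price one. So equality holds precisely for the schedule of this state. That schedule in turn determines the state, through its support and its processors with idle time. Hence the open intervals $(z^-,z^+)$ of admissible states are disjoint. They lie in $[y,\infty)$, which is covered by the closed intervals of the visited states. This proves the claim.

We now show that each exchange makes substantial progress with constant probability; compare [3]. Fix a state, and condition on $\mu_F$ and on its being visited and not final. By the claim, the only condition on the other entries is $\mu_{ik}\ge\eta_i/\xi_k$. The factor in Step 2 is therefore $1+t$, where $t$ is exponential with rate
$$\eta(X)\sum_{P_k\notin X}\frac1{\xi_k}\ \le\ mz^-\xi(X).$$
So the increase $t\,\xi(X)$ of $\Phi$ is exponential with rate at most $mz^-$.

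Put $R=2c+4\ell$. Call a state *good* if $mz^-\le R$ and $\Phi\le m\rho$, with $\rho$ as in Lemma 4. This property depends only on $\mu_F$. An exchange from a good state increases $\Phi$ by at least $1/R$ with conditional probability at least $1/e$. Since $\Phi$ starts at $m$, at most $1+Rm(\rho-1)$ exchanges from good states can do so. Summing over all states, the expected number of exchanges from good states is at most
$$e\bigl(1+Rm(\rho-1)\bigr)=O\bigl(\sqrt{mn\ell}+m\ell^3\bigr).$$

It remains to see that w.h.p. all visited states are good. The loads at Step 0 satisfy $Ee^{mL_j/2}=(1+1/m)^n\le e^c$. So w.h.p. the initial $mz^-$ is at most $R$, and $z^-$ only decreases. The final prices are proportional to the optimum prices and have minimum one. By Lemma 4, w.h.p. $\Phi\le m\rho$ at the end, and hence throughout. Markov's inequality completes the proof. □

## 6. Conclusion

For exponential times, the simple and even partition of [12] has an explicit law at every size. For rate one and $m=O(n)$, this law gives the limit and the fluctuations of the relaxed length, locates the apex, and bounds the work of a direct search.

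Our result on $C^*$ requires $n/m$ to grow faster than $\log^2n$. Some growth is necessary, since $C^*\ge\max_i\min_j\mu_{ij}$, which is about $(\log n)/m$. The range in which $n/m$ is of order $\log n$ to $\log^2n$ is left open. So is the limit constant for distribution functions that behave like $t^a$ at zero with $a\ne1$.

## Appendix

We prove P1, P2 and P3. The facts used about Bessel functions are in [13, chapter 10]. With $h=\sqrt\lambda$, put
$$A_l=\sum_{d\ge1}\frac{d^{\,l}\lambda^d}{d!\,(d-1)!},\qquad B_l=\int_0^\infty s^{l-2}e^{-s-\lambda/s}ds=2h^{l-1}K_{l-1}(2h).$$
Let $\mathcal D_l$ and $\mathcal S_l$ be the laws obtained by normalizing the summand and the integrand. Then $q_\lambda$ is the combination of $\mathcal D_1\otimes\mathcal S_0$ and $\mathcal D_0\otimes\mathcal S_1$ with weights $A_1B_0$ and $A_0B_1$. The density $p_\lambda$ is proportional to $\mathcal D_0\otimes\mathcal S_2$.

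*Proof of P1.* The series for $I_0,I_1$ and the recurrence for $K_2$ give
$$A_0=hI_1,\quad A_1=\lambda I_0,\quad A_2=A_1+\lambda A_0,\quad A_3=A_2+\lambda(A_0+A_1),$$
$$B_0=2K_1/h,\quad B_1=2K_0,\quad B_2=\lambda B_0,\quad B_3=\lambda(B_0+B_1).$$
The mass of $q_\lambda$ is $A_1B_0+A_0B_1=2h(I_0K_1+I_1K_0)=1$, by the Wronskian identity. Furthermore
$$Es=A_1B_1+A_0B_2=\sigma,\qquad Ed=A_2B_0+A_1B_1=\sigma+A_1B_0=\kappa,$$
$$E(d+s)^2=A_3B_0+3A_2B_1+3A_1B_2+A_0B_3=4\lambda+\kappa+2\sigma .$$

From $A_l'=A_{l+1}/\lambda$, $B_1'=-B_0$ and $(\lambda B_0)'=-B_1$ we get
$$\sigma'=2I_0K_0,\qquad\kappa'=2I_1K_1 .$$
The latter equals $A_0B_2/\lambda$, the mass of $p_\lambda$. Also $\sigma=\lambda(\sigma'+\kappa')$, which gives $(\log(\lambda/\sigma))'=\kappa'/\sigma$.

As $h\to0$, we have $\sigma\to0$ and $2hI_0K_1\to1$. As $r\to\infty$, with $a_\nu=(4\nu^2-1)/8$,
$$I_\nu(r)=\frac{e^r}{\sqrt{2\pi r}}\Bigl(1-\frac{a_\nu}r+O(r^{-2})\Bigr),\qquad K_\nu(r)=\sqrt{\frac\pi{2r}}\,e^{-r}\Bigl(1+\frac{a_\nu}r+O(r^{-2})\Bigr).\tag{a.1}$$
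These give the expansions of $\sigma$ and $\kappa$. □

*Proof of P2.* It suffices to treat the three product laws. Under $\mathcal D_l$ and $\mathcal S_l$ respectively,
$$Ee^{td}=\frac{A_l(\lambda e^t)}{A_l(\lambda)},\qquad Ee^{ts}=(1-t)^{1-l}\,\frac{B_l(\lambda(1-t))}{B_l(\lambda)} .$$
Take $t=u/\sqrt h$ with $u$ fixed. By (a.1), both expressions equal $\exp(u\sqrt h+u^2/4+o(1))$. This proves the convergence with all moments.

The product formulas for $I_0$ and $I_1$ show that $A_0$ and $A_1$ have the form $\lambda\prod_a(1+\lambda/\lambda_a)$ with all $\lambda_a>0$. So under $\mathcal D_0$ and $\mathcal D_1$, the variable $d-1$ is a sum of independent Bernoulli variables. Therefore
$$|Ee^{i\theta d}|\le\exp\bigl(-(1-\cos\theta)\operatorname{Var}d\bigr).$$
The function $(\operatorname{Var}d)/h$ is continuous and positive, and it tends to $\frac12$. Hence it is bounded below when $h$ is. □

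*Proof of P3.* Given $d$, the law of $s$ is a mixture of $\mathcal S_0,\mathcal S_1,\mathcal S_2$. Under $\mathcal S_l$,
$$E\,e^{(s+\lambda/s-2h)/2}=\frac{e^{-h}K_{l-1}(h)}{K_{l-1}(2h)} .$$
By (a.1), this is bounded for $h$ bounded away from zero. Markov's inequality gives the assertion. □

## References

[1] Aldous, D. J.: The ζ(2) Limit in the Random Assignment Problem. *Random Structures Algorithms* Vol.18 (2001), 381–418.

[2] Anantharam, V., and Salez, J.: The Densest Subgraph Problem in Sparse Random Graphs. *Ann. Appl. Probab.* Vol.26 (2016), 305–327.

[3] Brunsch, T., Cornelissen, K., Manthey, B., Röglin, H., and Rösner, C.: Smoothed Analysis of the Successive Shortest Path Algorithm. *SIAM J. Comput.* Vol.44 (2015), 1798–1819.

[4] Budish, E., Che, Y.-K., Kojima, F., and Milgrom, P.: Designing Random Allocation Mechanisms: Theory and Applications. *Amer. Econ. Rev.* Vol.103 (2013), 585–623.

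[5] Dyer, M., and Frieze, A.: Probabilistic Analysis of the Generalised Assignment Problem. *Math. Programming* Vol.55 (1992), 169–181.

[6] Dyer, M., Frieze, A., and McDiarmid, C.: On Linear Programs with Random Costs. *Math. Programming* Vol.35 (1986), 3–16.

[7] Karp, R. M.: An Upper Bound on the Expected Cost of an Optimal Assignment. *Discrete Algorithms and Complexity*, Academic Press, 1987, 1–4.

[8] Lenstra, J. K., Shmoys, D. B., and Tardos, É.: Approximation Algorithms for Scheduling Unrelated Parallel Machines. *Math. Programming* Vol.46 (1990), 259–271.

[9] Linusson, S., and Wästlund, J.: A Proof of Parisi's Conjecture on the Random Assignment Problem. *Probab. Theory Related Fields* Vol.128 (2004), 419–440.

[10] Mordant, G.: A Central Limit Theorem for the Random Assignment Problem. arXiv:2608.05123, 2026.

[11] Nair, C., Prabhakar, B., and Sharma, M.: Proofs of the Parisi and Coppersmith–Sorkin Random Assignment Conjectures. *Random Structures Algorithms* Vol.27 (2005), 413–444.

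[12] Numata, K.: Property of the Optimum Relaxed Solution for Problem to Schedule Independent Tasks on Unrelated Processors. *J. Oper. Res. Soc. Japan* Vol.32, No.2 (1989).

[13] Olver, F. W. J., et al. (eds.): *NIST Handbook of Mathematical Functions.* Cambridge University Press, 2010.

[14] Piersma, N., and Romeijn, H. E.: Parallel Machine Scheduling: A Probabilistic Analysis. *Naval Res. Logist.* Vol.43 (1996), 897–916.

[15] Potts, C. N.: Analysis of a Linear Programming Heuristic for Scheduling Unrelated Parallel Machines. *Discrete Appl. Math.* Vol.10 (1985), 155–164.

[16] Shmoys, D. B., and Tardos, É.: An Approximation Algorithm for the Generalized Assignment Problem. *Math. Programming* Vol.62 (1993), 461–474.

[17] Wästlund, J.: Moment Generating Functions in Combinatorial Optimization: Bipartite Matching. arXiv:2602.07563, 2026.

[18] Exact Asymmetric TSP in Polynomial Expected Time. Preprint, arXiv:2612.33861, 2026.
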